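# Tight Worst-case Iteration Bounds for Parallel Dual Coordinate Descent under Arbitrary Block Orders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-core dual coordinate descent method of Chiang, Lee and Lin trains a linear SVM by screening blocks of at most $b$ variables in parallel. It updates those whose projected gradient has magnitude at least $\delta\varepsilon$, where $\varepsilon$ is the stopping tolerance. The method is known to stop after finitely many passes over the data. In this work, we determine how many.

Let $\kappa$ be the optimal primal value times the largest diagonal entry of the dual Hessian. Suppose that the method starts from zero, that $\delta\le1/2$, and that its safeguard against tiny steps is off or sufficiently small. For small $\varepsilon$ and large $\kappa$, the worst-case number of passes for the hinge loss, over all data and all block orders, is

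$$\Theta\left(\frac{\kappa\sqrt b}{\delta\varepsilon}\,\log\Big(1+\frac1{\max(\varepsilon,\ \delta\varepsilon\sqrt b)}\Big)\right).$$

The upper bound also covers the squared hinge loss and depends on the data only through $\kappa$. The lower bound uses four features and an order that changes between passes. We also show that a different control of the threshold needs only $O(\kappa/\varepsilon)$ passes for every block size.

**Keywords:** dual coordinate descent, linear classification, iteration complexity, lower bounds

## 1. INTRODUCTION

Dual coordinate descent (CD) [7] is a standard way to train a linear SVM. Chiang, Lee and Lin [3] adapted it to multi-core machines. Their method evaluates a block of gradient components in parallel and then sequentially updates the variables that pass a threshold. They proved that it terminates under any positive tolerance, and that its output approaches the optimum as the tolerances vanish [3, Theorems 1 and 2]. Neither theorem gives a rate or explains the effect of the threshold and the block size.

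Existing rates for CD can be grouped by how variables are selected.

1. **Cyclic selection.** Wang and Lin [15] proved global linear convergence on the SVM dual, and Gladin and Ibodova [5] recently sharpened the factor. These rates depend on error-bound or growth constants, which can be arbitrarily poor even with two instances [5]. Sublinear rates [1, 13] avoid such constants but involve the number of variables or the spectral norm of the Hessian. Cyclic CD can indeed slow down as the number of variables grows [14].
2. **Random selection.** Strong bounds hold in expectation for independent sampling [12] and, on unconstrained strongly convex problems, for random permutations [10]. They do not cover every order.
3. **Greedy selection.** Rates in the $\ell_1$ geometry are free of the dimension [8, 11], provided that each selected coordinate is within a fixed factor of the steepest one.

The method of [3] is covered by none of these results. We show that it nevertheless has a dimension-free bound for every order. Let $\kappa$ be as in the abstract, and let the small-step safeguard be off or sufficiently small. For a fixed block size and threshold ratio, the method then stops within $O((\kappa/\varepsilon)\log(1/\varepsilon))$ passes as $\varepsilon\to0$. For the hinge loss, large $\kappa$ and changing orders, we prove that the logarithm is necessary. So are a factor $\sqrt b$ for the block size and a factor $1/\delta$ for the threshold. In the same setting, CD without a threshold has no bound at all in terms of $\kappa$ and $\varepsilon$. To our knowledge, neither the upper nor the lower bound was known, even for $b=1$.

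Section 2 describes the method and the obstacles to analyzing it. Section 3 gives the two estimates behind our upper bounds. Section 4 states the main results, and Section 5 outlines the worst-case data. Section 6 discusses limitations. Complete proofs are in the supplementary materials after the references.

## 2. PARALLEL DUAL CD AND DIFFICULTIES OF ITS ANALYSIS

### 2.1 Linear SVM and the Parallel Method

Given $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i=1,\dots,l$, and $C>0$, the primal problem is

$$\min_w\ \tfrac12w^Tw+C\sum_{i=1}^l\xi(w;x_i,y_i).\tag{1}$$

Here $\xi$ is the $l1$ (hinge) loss $\max(0,1-y_iw^Tx_i)$ or its square, the $l2$ loss. Let $w^*$ be the solution and $P^*>0$ the optimal value. The dual is

$$\min_\alpha\ f(\alpha)=\tfrac12\alpha^T\bar Q\alpha-e^T\alpha\quad\text{subject to}\quad0\le\alpha_i\le U,\tag{2}$$

where $e$ is the vector of ones, $\bar Q=Q+D$ and $Q_{ij}=y_iy_jx_i^Tx_j$. The $l1$ loss has $U=C$ and $D=0$. The $l2$ loss has $U=\infty$ and $D=I/(2C)$. As in [3], we assume $\bar Q_{ii}>0$.

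We write $w=\sum_iy_i\alpha_ix_i$. By duality, a solution $\alpha^*$ of (2) gives $w^*$ and has value $f^*=-P^*$. The projected gradient is

$$\nabla_i^Pf(\alpha)=\begin{cases}\nabla_if(\alpha)&0<\alpha_i<U,\\ \min(0,\nabla_if(\alpha))&\alpha_i=0,\\ \max(0,\nabla_if(\alpha))&\alpha_i=U.\end{cases}$$

Algorithm 1 restates Algorithm 4 of [3], except that we also allow $\bar\varepsilon=0$. Arithmetic is exact throughout.

**Algorithm 1** Parallel dual CD [3]

Choose a feasible $\alpha^0$, $\varepsilon>0$, $\delta\in(0,1)$ and $\bar\varepsilon\ge0$. Put $\tau=\delta\varepsilon$. Outer iteration (pass) $k=1,2,\dots$ is as follows.

1. Set $M\leftarrow0$. Partition $\{1,\dots,l\}$ into an ordered list of blocks of size at most $b$.
2. For each block $\bar B$ in turn:
   - *Screening.* Evaluate $\nabla_i^Pf(\alpha)$, $i\in\bar B$, in parallel. Set $M\leftarrow\max(M,\max_{i\in\bar B}|\nabla_i^Pf(\alpha)|)$ and $B\leftarrow\{i\in\bar B:|\nabla_i^Pf(\alpha)|\ge\tau\}$.
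   - *Updating.* For each $i\in B$ in turn, compute $G=\nabla_if(\alpha)$ and
   $$d=\min(\max(\alpha_i-G/\bar Q_{ii},0),U)-\alpha_i.$$
   If $|d|\ge\bar\varepsilon$, accept the step: $\alpha_i\leftarrow\alpha_i+d$ and $w\leftarrow w+dy_ix_i$.
3. Stop if $M\le\varepsilon$ or no step was accepted.

The partition may be different in every iteration. Let $\alpha^k$, $w^k$ and $M_k$ be the values at the end of iteration $k$. Our bounds use

$$R^2=\max_i\bar Q_{ii},\qquad P=P^*+\max(0,f(\alpha^0)),\qquad\kappa=R^2P.\tag{3}$$

For the usual start $\alpha^0=0$, we have $P=P^*\le Cl$. If a hyperplane through the origin separates the data with margin $\gamma$, then also $P^*\le1/(2\gamma^2)$, whatever $l$ is.

### 2.2 Difficulties in Counting Iterations

An unclipped step with $|G|\ge\tau$ lowers $f$ by at least $\tau^2/(2R^2)$. This suggests a count of order $\kappa/\tau^2$. That order is too large for small $\varepsilon$, and two issues prevent even this simple argument from working.

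First, screening information becomes stale. By the time a selected variable is updated, its gradient may be nearly zero. Second, a step may be clipped by a bound. It can then gain almost nothing while its large gradient keeps $M>\varepsilon$.

The analysis of greedy CD [8] handles clipped steps, but here the selected gradient can be much smaller than the largest one. A thresholded cyclic rule is analyzed in [16] for choosing active sets in sparse estimation, under sparsity and restricted curvature assumptions that we do not make.

## 3. A FRAMEWORK FOR THE ANALYSIS

### 3.1 Our Idea: Measuring Movement

Analyses of cyclic CD usually measure a pass by the sum of squared step lengths. We use the sum of the lengths themselves. Define the *movement* of an accepted step to be $R\sqrt{\bar Q_{ii}}\,|d|$. Because $|\bar Q_{ji}|\le R\sqrt{\bar Q_{ii}}$, a step changes no gradient component by more than its movement. Put

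$$S_k=\text{total movement in iteration }k,\qquad h_k=\frac{f(\alpha^k)-f^*}{P}\in[0,1].$$

The threshold makes the decrease of $f$ at least linear in the movement. Stale screening costs a factor $\sqrt b$.

**Lemma 1** *A block $\bar B$ with total movement $s$ lowers $f$ by at least*

$$\frac1{R^2}\max\Big(\frac{s^2}{2|\bar B|},\ \frac\tau4\min(s,\tau)\Big).\tag{4}$$

*Consequently,*

$$\kappa(h_{k-1}-h_k)\ge\frac\tau4\max\Big(\frac{S_k}{\sqrt b},\ \min(S_k,\tau)\Big).\tag{5}$$

### 3.2 Movement and Optimality

In [3] the safeguard satisfies $\bar\varepsilon\ll\varepsilon$. We use the explicit condition

$$R^2\bar\varepsilon\le\tau\qquad\text{and}\qquad l\bar\varepsilon\,(1+\sqrt{8\kappa})\le P\tau.\tag{6}$$

We say that a *jam* occurs when the safeguard rejects a nonzero step that would have ended at a bound. A jammed variable may keep a large projected gradient although it is within $\bar\varepsilon$ of its best value.

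**Lemma 2** *Under (6), every iteration satisfies*

$$h_k\le8(\tau+S_k).\tag{7}$$

*If iteration $k$ has no jam, then also $\max_i|\nabla_i^Pf(\alpha^k)|\le\tau+S_k$.*

Thus a large gap forces a large movement, which in turn forces a large decrease.

## 4. THEORETICAL PROPERTIES AND IMPLEMENTATION ISSUES

Let

$$\eta=\max(\varepsilon,\ \delta\varepsilon\sqrt b),\qquad N=\Big(1+\frac{72\,\kappa\sqrt b}{\delta(1-\delta)\varepsilon}\Big)\log\Big(1+\frac1\eta\Big).$$

Our first result replaces finite termination by an explicit count.

**Theorem 1** *Assume (6). Consider either loss, any feasible $\alpha^0$ and any sequence of partitions.*

*(a) A run of Algorithm 1 without jams stops within $2N+2$ iterations. No jam occurs if $\bar\varepsilon=0$, or if $\bar\varepsilon$ is below a positive number depending on the problem, $\alpha^0$, $\varepsilon$ and $\delta$.*

*(b) With or without jams, the number of iterations is at most*

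$$N+2+l+\frac{64(b+1)\kappa}{\delta^2\varepsilon}+\frac{32P}{\delta C}.$$

The next result quantifies the asymptotic convergence in [3, Theorem 2].

**Theorem 2** *Under the assumptions of Theorem 1, with or without jams, every iterate satisfies*

$$\tfrac12\|w^k-w^*\|^2\le f(\alpha^k)-f^*\le P\Big[8\delta\varepsilon+\Big(1+\frac{\delta\varepsilon}{32\kappa\sqrt b}\Big)^{-k}\Big].$$

*With $R_{\min}^2=\min_i\bar Q_{ii}$, the returned vector satisfies*

$$\|w-w^*\|^2\le16P\varepsilon\,(\delta+2lR/R_{\min}).$$

We now give the matching lower bound.

**Theorem 3** *There are absolute constants $c,\varepsilon_0,\kappa_0>0$ with the following property. Let $\bar\kappa\ge\kappa_0$, $0<\varepsilon\le\varepsilon_0$, $\delta\in(0,1)$, $b\ge1$ and $C>0$. There are an $l1$-loss problem with four features and $R^2P^*\le\bar\kappa$, and a sequence of partitions, on which Algorithm 1 with $\alpha^0=0$ and any $\bar\varepsilon\in[0,C]$ completes at least*

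$$c\,\frac{\bar\kappa\sqrt b}{\delta\varepsilon}\log\Big(1+\frac1\eta\Big)\tag{8}$$

*iterations without stopping or jamming.*

Hence for $\delta\le1/2$, $\varepsilon\le\varepsilon_0$ and $\bar\kappa\ge\kappa_0$, expression (8) is the worst case up to absolute constants, among jam-free runs with $\kappa\le\bar\kappa$ that satisfy (6). The cost grows like $\sqrt b$, up to the logarithm, until $b\approx(\delta\varepsilon)^{-2}$. It then levels off at order $\bar\kappa/(\delta\varepsilon)^2$.

The construction also shows that the threshold is essential.

**Corollary 1** *Fix $\varepsilon\le\varepsilon_0$. Consider dual CD without a threshold, that is, Algorithm 1 with $b=1$ and $\tau=\bar\varepsilon=0$, started at zero. Its number of iterations is unbounded over sequences of orders and four-feature $l1$-loss problems with $\kappa\le\kappa_0$.*

### 4.1 Avoiding Jams

An implementation can exclude jams by accepting every nonzero step that ends at a bound. Our upper-bound proofs use only that accepted steps are exact CD steps and that rejected ones have $|d|<\bar\varepsilon$. With this change, the bound $2N+2$ therefore holds for every $\bar\varepsilon$ satisfying (6).

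### 4.2 Controlling the Threshold by Movement

Maintaining $S_k$ takes $O(1)$ operations per update, so it can replace $M$ as the control quantity. For $\varepsilon\le1$, let $J\ge0$ be the least integer with $2^J\varepsilon/2\ge1/32$. Use the thresholds

$$\tau_j=2^{J-j}\varepsilon/2,\qquad j=0,\dots,J,$$

starting with $j=0$. Replace line 3 of Algorithm 1 by this rule: if $S_k\le\tau_j$, then stop when $j=J$, and otherwise increase $j$ by one.

Decreasing thresholds already appear in [3, Section 4.3] and in lazy conditional gradient methods [2]. What changes here is the test that triggers a decrease.

**Theorem 4** *Assume (6) with $\tau=\varepsilon/2$. For either loss and arbitrary partitions of any block size, the modified method stops within*

$$512\kappa/\varepsilon+\log_2(1/\varepsilon)+1$$

*iterations. Its output satisfies $\frac12\|w-w^*\|^2\le f(\alpha)-f^*\le8P\varepsilon$. If the last iteration has no jam, then also $\max_i|\nabla_i^Pf(\alpha)|\le\varepsilon$.*

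This guarantee concerns the returned point and has no factor $l$. In contrast, the usual stopping test of dual CD can stop prematurely [6].

## 5. WORST-CASE DATA

We outline the construction for Theorem 3. The proof is in Section II of the supplementary materials.

Every dual variable stays in $\{0,C\}$, with $C\approx\tau/\sqrt b$ in the main regime. In each pass, the first two coordinates of $w$ travel half a circle of radius $r$. Turning a vector almost without loss by many nearly parallel projections is a known device [4, 9]. To use it here, we must handle three further issues.

- **Passing the screening test.** In each block, about $\sqrt b$ initial steps point sufficiently inward to be selected. The others are almost tangent to the circle. They are selected only because their gradients were evaluated earlier. This produces the factor $\sqrt b$.
- **Keeping the radius.** A half-turn loses $O(C)$ in radius. We restore it by moving $O(C)$ of dual mass from one group of instances, called a store, to another. A store has mass of order $\bar\kappa$, so it lasts for order $\bar\kappa/C$ passes.
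- **Reusing the mass.** The receiving store then drives a smaller circle. The same mass is thus used on logarithmically many scales while $P^*$ stays of order $\bar\kappa$.

## 6. DISCUSSION AND CONCLUSIONS

### 6.1 Limitations

The data in Theorem 3 depend on $\varepsilon$, so the result does not conflict with linear rates on a fixed problem [5, 15]. We have not optimized the constants, and $c$ and $\varepsilon_0$ are very small. We do not claim that Theorem 1(b) is tight. Shrinking and the adaptive tolerance of [3, Section 4.3] are not analyzed.

The lower bound uses blocks of unequal sizes and changes the partition between passes. The exact worst case for one fixed partition, or for random partitions, remains open. Our upper bounds apply to both.

### 6.2 Conclusions

We have strengthened the finite termination theorem for parallel dual CD to an explicit iteration bound. Without jams, the bound depends on the data only through $\kappa$. For the hinge loss under arbitrary orders, it is tight when $\varepsilon$ is small, $\kappa$ is large and $\delta\le1/2$. The threshold was introduced to allow parallel computation, but it also gives a worst-case guarantee that plain dual CD lacks.

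---

# Supplementary Materials

## I. PROOFS OF THE UPPER BOUNDS

### I.1 Proof of Lemma 1

A CD step has $Gd\le0$ and $\bar Q_{ii}|d|\le|G|$. It therefore lowers $f$ by

$$|G||d|-\tfrac12\bar Q_{ii}d^2\ \ge\ \tfrac12|G||d|\ \ge\ \tfrac12\bar Q_{ii}d^2.\tag{I.1}$$

Let $s_t$ be the total movement of the first $t$ accepted steps of the block. Let $\Delta$ be $R^2$ times the decrease of $f$ over the block. The last bound in (I.1) and the Cauchy–Schwarz inequality give

$$\Delta\ge\tfrac12\sum_t(s_t-s_{t-1})^2\ge\frac{s^2}{2|\bar B|}.$$

The variable of step $t$ passed the screening, so $|G|\ge\tau-s_{t-1}$ when it is updated. Also $R^2|d|\ge s_t-s_{t-1}$. The middle bound in (I.1) gives

$$\Delta\ge\tfrac12\sum_t(\tau-s_{t-1})_+(s_t-s_{t-1})\ge\tfrac12\int_0^s(\tau-x)_+\,dx\ge\frac\tau4\min(s,\tau).$$

This proves (4).

If $s\le\tau\sqrt b$, then $\min(s,\tau)\ge s/\sqrt b$. Otherwise $s^2/(2b)\ge\tau s/(2\sqrt b)$. In both cases $\Delta\ge\tau s/(4\sqrt b)$. Summing over the blocks, and using $\sum\min(s,\tau)\ge\min(S_k,\tau)$, proves (5). ∎

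### I.2 Proof of Lemma 2

If $\alpha$ is feasible, so is $\alpha/2$. Hence

$$-4P^*\le4f(\alpha/2)=f(\alpha)-e^T\alpha.$$

This gives $\|\alpha^*\|_1\le3P$. Every point of the run has $f(\alpha)\le P-P^*$, so

$$\|\alpha\|_1\le4P,\qquad\alpha^T\bar Q\alpha=2f(\alpha)+2e^T\alpha\le4f(\alpha)+8P^*\le8P.$$

Using $|(\bar Q\alpha)_i|\le R\sqrt{\alpha^T\bar Q\alpha}$, we obtain

$$\|\alpha-\alpha^*\|_1\le7P,\qquad|\nabla_if(\alpha)|\le1+\sqrt{8\kappa}.\tag{I.2}$$

For each $i$, fix a reference moment in iteration $k$. It is the screening moment if $i$ is not selected, and otherwise the moment just after its step is accepted or rejected. From then until the end of the iteration, $\alpha_i$ is constant and $\nabla_if$ changes by at most $S_k$.

Suppose that $i$ does not jam. Then $|\nabla_i^Pf|\le\tau$ at its reference moment:

- If $i$ is not selected, this is the screening rule.
- If its step is accepted or is zero, then $\nabla_i^Pf=0$.
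- Any other rejected step is unclipped, so $|G|=\bar Q_{ii}|d|<R^2\bar\varepsilon\le\tau$.

For fixed $\alpha_i$, the projected gradient is a 1-Lipschitz function of the gradient. Thus $|\nabla_i^Pf(\alpha^k)|\le\tau+S_k$, which proves the second claim. Because $\alpha^*$ is feasible, it also gives

$$\nabla_if(\alpha^k)(\alpha_i^k-\alpha_i^*)\le(\tau+S_k)|\alpha_i^k-\alpha_i^*|.$$

Suppose instead that $i$ jams with gradient $G$. The bound in the direction of $-G$ is within $\bar\varepsilon$ of $\alpha_i^k$. Hence $G(\alpha_i^k-\alpha_i^*)\le|G|\bar\varepsilon$, and

$$\nabla_if(\alpha^k)(\alpha_i^k-\alpha_i^*)\le|G|\bar\varepsilon+S_k|\alpha_i^k-\alpha_i^*|.$$

Sum over $i$. Convexity, (I.2) and (6) give

$$Ph_k\le7P(\tau+S_k)+l\bar\varepsilon(1+\sqrt{8\kappa})\le8P(\tau+S_k).\qquad∎$$

### I.3 Proof of Theorem 1

Call iteration $k$ *long* if $S_k\ge(1-\delta)\varepsilon/2$, and *short* otherwise. We first show that any run has at most $N$ long iterations.

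In a long iteration, $\tau+S_k\le2S_k/(1-\delta)$, so (7) gives $S_k\ge(1-\delta)h_k/16$. Also $\min(S_k,\tau)\ge(1-\delta)\tau/2$. Therefore

$$\max\big(S_k,\sqrt b\min(S_k,\tau)\big)\ge(1-\delta)\max\Big(\frac{h_k}{16},\frac\eta2\Big)\ge\frac{1-\delta}{18}(h_k+\eta).$$

With $a=(1-\delta)\tau/(72\kappa\sqrt b)$, inequality (5) gives

$$h_{k-1}+\eta\ge(1+a)(h_k+\eta).$$

The sequence $h_k+\eta$ is nonincreasing and lies in $[\eta,1+\eta]$. Since $1/\log(1+a)\le1+1/a$, at most $N$ iterations are long.

**Part (a).** In iteration $k+1$, no variable changes before it is screened. Without jams, Lemma 2 therefore gives

$$M_{k+1}\le\tau+S_k+S_{k+1}.$$

Two consecutive short iterations thus force $M_{k+1}<\varepsilon$. If iteration $K$ is reached, each of the pairs $(1,2),(3,4),\dots$ completed before it contains a long iteration. Hence $\lfloor(K-1)/2\rfloor\le N$, and $K\le2N+2$.

With $\bar\varepsilon=0$ no step is rejected, so there is no jam. Fix the problem, $\alpha^0$, $\varepsilon$ and $\delta$. The runs with $\bar\varepsilon=0$ have bounded length and finitely many choices of partition and order per iteration. There are therefore finitely many of them.

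Take $\bar\varepsilon>0$ below every nonzero $|d|$ in these runs. By induction, a run with this $\bar\varepsilon$ has the same iterates as the corresponding run with $\bar\varepsilon=0$. It rejects only zero steps and stops no later, so it has no jam.

**Part (b).** Unless the run has already stopped, some iteration $k_0\le N+1$ is short. By (7), $f$ can decrease by at most $8\varepsilon P$ after iteration $k_0$.

Call a later block *heavy* if its movement is at least $\tau/2$. By (4), it lowers $f$ by at least $\tau^2/(8R^2)$. There are thus at most $H=64\kappa/(\delta^2\varepsilon)$ heavy blocks.

In any other block, every selected variable has $|\nabla_if|>\tau/2$ throughout the block. Each accepted step is therefore nonzero and ends at a bound. We count these steps much as clipped steps are counted in [8].

- A step from one bound to the other occurs only for the $l1$ loss. It lowers $f$ by at least $\tau C/4$, so there are at most $32P/(\delta C)$ such steps.
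- A step from the interior reduces the number of interior variables. That number is at most $l$ after iteration $k_0$. It grows only in heavy blocks, by at most $b$ in each. There are at most $l+bH$ such steps.

Every iteration before the last has an accepted step. The total is therefore at most $k_0+1+H+l+bH+32P/(\delta C)$. ∎

### I.4 Proof of Theorem 2

Optimality of $\alpha^*$ gives

$$f(\alpha)-f^*\ge\tfrac12(\alpha-\alpha^*)^T\bar Q(\alpha-\alpha^*)\ge\tfrac12\|w-w^*\|^2.\tag{I.3}$$

By (7) and (5),

$$h_k-8\tau\le8S_k\le\frac{32\kappa\sqrt b}{\tau}(h_{k-1}-h_k).$$

Thus $\big(1+\tau/(32\kappa\sqrt b)\big)(h_k-8\tau)\le h_{k-1}-8\tau$. Induction from $h_0\le1$ proves the first claim.

Let $K$ be the last iteration. If it accepts no step, then $S_K=0$. Otherwise $M_K\le\varepsilon$. By convexity at the screening point, a block with movement $s$ then lowers $f$ by at most

$$\varepsilon\sum|d|\le\frac{\varepsilon s}{RR_{\min}},$$

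where the sum is over its accepted steps. Comparison with (4) gives $s\le2|\bar B|\varepsilon R/R_{\min}$. In both cases $S_K\le2l\varepsilon R/R_{\min}$. Now apply (7) and (I.3). ∎

### I.5 Proof of Theorem 4

Lemmas 1 and 2 apply to each iteration with its own threshold. When the threshold $\tau_j$ is first used, the normalized gap is at most $32\tau_j$. For $j=0$ this follows from $\tau_0\ge1/32$. For $j\ge1$, (7) bounds it by $16\tau_{j-1}=32\tau_j$.

By (5), an iteration with $S_k>\tau_j$ lowers the normalized gap by at least $\tau_j^2/(4\kappa)$. So at most $128\kappa/\tau_j+1$ iterations use $\tau_j$. The count follows from $\sum_j1/\tau_j\le4/\varepsilon$ and $J\le\log_2(1/\varepsilon)$.

In the last iteration, $\tau_J+S_k\le\varepsilon$. Lemma 2 and (I.3) give the remaining claims. ∎

## II. PROOF OF THE LOWER BOUND

Fix the constants

$$A=1000,\quad p=30A^2,\quad L=300p,\quad\varepsilon_0=(400L)^{-2},\quad\kappa_0=26(p+1).$$

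Put

$$q=\min\big(\lfloor\sqrt b\rfloor,\lfloor\varepsilon_0/\tau\rfloor\big)\ge1,\qquad\eta'=\max(\varepsilon,q\tau)\le\varepsilon_0.$$

It suffices to treat one value of $C$. Multiplying $C$, $\alpha$ and $\bar\varepsilon$ by $t>0$ and the data by $t^{-1/2}$ preserves all gradients, all decisions of the algorithm and $R^2P^*$. We take

$$C=\tau/q,\qquad\text{so that}\qquad C\le\tau\le\eta'.$$

Identify $\mathbb R^2$ with $\mathbb C$, and write $\langle\cdot,\cdot\rangle$ for the real inner product.

### II.1 A Half-turn

A *path* is a sequence of steps $v\to v+Cu$ with $|u|\le1$, divided into consecutive groups of at most $q^2$ steps. A step from $v$ that we designate as *ordinary* must satisfy

$$\langle u,v\rangle\le-3C\qquad\text{and}\qquad\langle u,v_0\rangle\le-3\tau,\tag{II.1}$$

where $v_0$ is the starting point of its group.

**Lemma 3** *For every $r\ge L\eta'$, there is a path from $r$ to $-r$ within $|v|\le1.01r$ that consists of:*

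1. *an even number of ordinary steps, at most $25r/C$;*
2. *$p$ charging steps, with $u=-1$ and $\langle u,v\rangle\le-0.24r$;*
3. *$p$ discharging steps, with $u=-1$ and $\langle u,v\rangle\le0.51r$.*

*Each charging or discharging step is a group by itself.*

*Proof.* Let $m=\lceil r/(Cq^2)\rceil$ and $\phi=\pi/(12mq^2)$. Since $Cq^2=q\tau\le r$,

$$\frac rC\le mq^2\le\frac{2r}C,\qquad\frac C{8r}\le\phi\le\frac C{3r}.$$

For $t=0,\dots,q^2-1$, define

$$\lambda_t=\begin{cases}Aq\phi^2&t<Aq,\\A\phi^2&t\ge Aq,\end{cases}\qquad\zeta_t=(1-\lambda_t)e^{\mathrm i\phi}.$$

We have $\lambda_t\le\phi<1$, because $Aq\phi\le A\tau/(3r)\le1$. A *turning group* multiplies $v$ successively by $\zeta_0,\dots,\zeta_{q^2-1}$, and so rotates it by $\pi/(12m)$.

Starting at $r$, take in order $5m$ turning groups, $p$ charging steps, $3m$ turning groups, $p$ discharging steps and $4m$ turning groups. We close the path below.

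*Position.* The $\lambda_t$ of one group sum to at most $2A^2q^2\phi^2$. Over all $12m$ groups, they sum to at most $2\pi A^2\phi\le pC/(10r)$. Note that $3pC\le r/100$. Hence any product $\Lambda$ of factors $1-\lambda_t$ along the path satisfies

$$(1-\Lambda)r\le pC/10,\qquad\Lambda\ge0.99.$$

After a total rotation $\theta$, it follows that

$$|v-re^{\mathrm i\theta}|\le pC/10+2pC\le3pC\le r/100.\tag{II.2}$$

Charging occurs at $\theta=5\pi/12$, where $0.25<\cos\theta<0.26$. Discharging occurs at $\theta=2\pi/3$. Thus (II.2) proves items 2 and 3.

*Turning steps.* Step $t$ of a group has $u=(\zeta_t-1)v/C$, so $|u|\le2\phi(1.01r)/C\le1$. Let $v'$ be $v$ or $v_0$. The angle $\psi$ from $v'$ to $v$ is $0$ or $t\phi$, respectively, and $\psi+\phi\le\pi/12$. Therefore

$$\langle u,v'\rangle=\frac{|v||v'|}C\big[(1-\lambda_t)\cos(\psi+\phi)-\cos\psi\big]\le-\frac{r^2}{4C}(\lambda_t+\phi\psi).$$

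Here we used $|v||v'|\ge r^2/2$, $\cos(\psi+\phi)\ge1/2$, and $\cos\psi-\cos(\psi+\phi)\ge\phi\sin\psi\ge\phi\psi/2$. Now

$$\lambda_t\ge A\phi^2,\qquad\lambda_t+t\phi^2\ge Aq\phi^2,\qquad\frac{r^2A\phi^2}{4C}\ge\frac{AC}{256}\ge3C.$$

Since $qC=\tau$, both parts of (II.1) hold.

*Closing the path.* For three products $\Lambda_0,\Lambda_1,\Lambda_2$ as above, the point reached so far is

$$-\Lambda_0r+pC\big(\Lambda_1e^{-5\pi\mathrm i/12}+\Lambda_2e^{-2\pi\mathrm i/3}\big).$$

Write it as $-r-E$. Then $|E|\le3pC$ by (II.2), and

$$\operatorname{Re}E\ge pC(-0.1-0.26+0.495)\ge pC/10.$$

Finish with $3p$ single-step groups having $u=E/(3pC)$. Each starts at some $v=-r-sE$ with $0<s\le1$. Hence $\langle u,v\rangle\le-r/30\le-3\tau$, and (II.1) holds.

The ordinary steps are the turning and closing steps. Their number $12mq^2+3p$ is even and at most $25r/C$. ∎

### II.2 The Data

Let $r_j=8^{1-j}/400$, and let $J\ge1$ be the largest index with $r_J\ge L\eta'$. Then $8^J>\sqrt{\varepsilon_0}/\eta'\ge1/\sqrt{\eta'}$, so

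$$J\ge\tfrac15\log(1/\eta').\tag{II.3}$$

For each $j\le J$, take the half-turn of Lemma 3 with radius $r_j$.

For $2\le j\le J$, also take a straight *connecting path* from $r_{j-1}$ to $r_j$. It has $2\lceil r_{j-1}/(2C)\rceil\le2r_{j-1}/C$ equal steps, each a group by itself. These have $-1\le u\le-7/16$ and $v\ge r_j$, so they satisfy (II.1), and we count them as ordinary.

All these paths together have at most $27\sum_jr_j/C\le1/(10C)$ ordinary steps. Put

$$\mu=\bar\kappa/26\ge p+1,\qquad\rho=\mu^{-1/2},\qquad T=\Big\lfloor\frac\mu{20pC}\Big\rfloor\ge\frac\mu{40pC}.$$

We specify $z_i=y_ix_i\in\mathbb C\times\mathbb R\times\mathbb R$; the labels are arbitrary. Write $w=(v,w_3,w_4)$, and recall that $\nabla_if=z_i^Tw-1$. There are three kinds of instances.

**Path instances.** Number the ordinary steps of each path $1,2,\dots$. A step with direction $u$ gets the instance $(u,\rho,0)$ if its number is odd, and $(-u,\rho,0)$ if it is even. These instances are indexed in path order, which is also their update order within a block.

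**Stores.** For $j=1,\dots,J+1$, store $j$ has $Tp$ copies of each of $(1,\rho,\rho r_j)$ and $(-1,\rho,\rho r_j)$. Its size times $C$ is at most $\mu/10$.

**Anchors.** Call store 1 and the even-numbered path instances *preloaded*. Let $w'$ be $C$ times their sum, and let

$$w''=\big(-r_1,\ \sqrt\mu,\ \tfrac34\sqrt\mu\big).$$

The first set of anchors has $m_1=\lceil10\mu/C\rceil$ copies of $(w''-w')/(m_1C)$. The second has $m_2=\lceil2r_1/C\rceil$ copies of $(2r_1/(m_2C),0,0)$.

The three components of $w'$ have magnitude at most $0.1$, $\sqrt\mu/5$ and $r_1\sqrt\mu/10$. Thus $\|w'\|\le\sqrt\mu/2$, while $\|w''\|\le1.5\sqrt\mu$. Anchors of the first set therefore have norm at most $\rho/5$, and those of the second have norm at most 1. It follows that

$$\|w\|\le1.5\sqrt\mu\ \text{ and }\ |v|\le\tfrac12\quad\Longrightarrow\quad\nabla_if\le-\tfrac12\ \text{ for every anchor}.\tag{II.4}$$

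All instances satisfy $0<\|z_i\|^2\le2$. At the primal point $(0,\sqrt\mu,0)$, path and store instances have zero loss, and each anchor has loss at most $1.2$. Hence

$$P^*\le\mu/2+1.2\,C(m_1+m_2)\le13\mu,\qquad R^2P^*\le\bar\kappa.$$

### II.3 The Run

Call an instance *off* if $\alpha_i=0$ and *on* if $\alpha_i=C$. Its *slope* is $\nabla_if$ when it is off and $-\nabla_if$ when it is on. Since $\bar Q_{ii}\le2$ and $\bar\varepsilon\le C$, two rules hold.

- **(F)** If the slope is at most $-\tau$ at screening and at most $-2C$ at updating, the instance flips to the other bound.
- **(I)** If the slope is nonnegative at screening, the projected gradient is zero and the instance stays unchanged.

We prescribe a sequence of flips and verify (F) for each. We then place all remaining instances so that (I) holds. By induction, Algorithm 1 follows the prescription.

**The first iteration.** Use blocks of size one. Switch on the preloaded path instances, and then store 1 with alternating signs. During these flips,

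$$|v|\le0.2,\qquad\rho w_3\le0.2,\qquad r_1\rho w_4\le0.1.$$

Each slope is therefore at most $-1/2$, so (F) applies. We arrive at $w'$.

Next switch on the first set of anchors, which moves $w$ along the segment to $w''$. Then switch on the second set, which moves $v$ from $-r_1$ to $r_1$. Rule (F) applies by (II.4). The moments after the two sets are the *checkpoints* of this iteration. The first gradient evaluated is $-1$, so $M_1>\varepsilon$.

**The stages.** Stages $j=1,\dots,J$ follow, each with $2T$ iterations. In the odd iterations of stage $j$, the point $v$ follows half-turn $j$ from $r_j$ to $-r_j$. In the even ones it follows the negative of that path, from $-r_j$ to $r_j$. Negating all $u$ and $v$ preserves the inequalities of Lemma 3. For $j\ge2$, the first iteration of the stage begins with the connecting path.

Each group of steps is one block. The checkpoints of an iteration are the beginning and the end of its half-turn. A step with direction $u$ is realized as follows.

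- An ordinary step flips its path instance. The negative half-turn flips the same instances back, in the same order.
- A charging step switches on a copy of $(u,\rho,\rho r_{j+1})$ in store $j+1$.
- A discharging step switches off a copy of $(-u,\rho,\rho r_j)$ in store $j$.

Each flip changes $v$ by $Cu$, and no instance flips twice in one iteration. Stage $j$ starts with store $j$ on and all other stores off. Each pair of iterations uses $p$ copies of each sign in each of stores $j$ and $j+1$. The required copies are therefore available, and the stage ends with only store $j+1$ on.

**Two invariants.** Ordinary flips alternate between switching on and switching off, and every path has an even number of them. So the number of path and store instances that are on stays within $p+1$ of its value after iteration 1. It equals that value at every checkpoint. Each of these flips changes $\rho w_3$ by $\pm C/\mu$. Thus, during the stages,

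$$|\rho w_3-1|\le C,\qquad\text{and }\rho w_3=1\text{ at checkpoints}.\tag{II.5}$$

At most $2Tp+p\le3Tp$ store instances are on at any time. Their contribution to $\rho w_4$ lies between $0$ and $3TpCr_1/\mu\le0.05$. Since $\rho w_4=3/4$ after iteration 1,

$$0.7\le\rho w_4\le0.8.\tag{II.6}$$

Together with $|v|\le1.01r_1$, these bounds imply the hypothesis of (II.4) throughout the stages.

**The prescribed flips occur.** The slope for an ordinary step is $\langle u,v\rangle\pm(\rho w_3-1)$. By (II.1) and (II.5), it is at most $-3\tau+C\le-\tau$ at screening and at most $-2C$ at updating.

For a charging step in stage $j$, the slope is

$$\langle u,v\rangle+(\rho w_3-1)+r_{j+1}\rho w_4\le-0.24r_j+C+0.1r_j\le-r_j/10.$$

For a discharging step, it is

$$\langle u,v\rangle-(\rho w_3-1)-r_j\rho w_4\le0.51r_j+C-0.7r_j\le-r_j/10.$$

Both kinds form blocks of size one, and $r_j/10>\max(\varepsilon,2C)$. So (F) holds for them, and every iteration has $M>\varepsilon$.

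**The other instances stay unchanged.** Consider an iteration of stage $j$, or iteration 1 with $j=1$. At its two checkpoints, $v$ takes the values $r_j$ and $-r_j$, we have $\rho w_3=1$, and (II.6) holds. Take any instance that does not flip in this iteration.

- A path instance has opposite gradients at the two checkpoints.
- An instance of store $j'$ has the two gradients $r_{j'}\rho w_4\pm r_j$. The larger is positive. If the instance is on, then $j'\in\{j,j+1\}$, and the smaller is negative by (II.6).
- An anchor is on and has negative gradient by (II.4).

In every case the slope is nonnegative at some checkpoint. Insert the instance there as a block of size one, so that (I) applies.

Every instance now belongs to exactly one block in each iteration, and all blocks have size at most $q^2\le b$. No step is rejected, so there is no jam.

### II.4 Proofs of Theorem 3 and Corollary 1

By (II.3), the number of iterations completed without stopping is at least

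$$2TJ\ge\frac{\bar\kappa}{2600\,p\,\tau}\;q\log\frac1{\eta'}.$$

If $q=\lfloor\sqrt b\rfloor$, then $q\ge\sqrt b/2$ and $\eta'\le\min(\eta,1/2)$. Hence

$$q\log(1/\eta')\ge\tfrac14\sqrt b\,\log(1+1/\eta).$$

Otherwise $q\ge\varepsilon_0/(2\tau)$. Since $\log(1/\eta')\ge1$ and $\sqrt b\log(1+1/\eta)\le\sqrt b/\eta\le1/\tau$, we get

$$q\log(1/\eta')\ge\tfrac{\varepsilon_0}2\sqrt b\,\log(1+1/\eta).$$

This proves Theorem 3 with $c=\varepsilon_0/(5200p)$. ∎

For Corollary 1, use the construction with $b=1$, $\bar\kappa=\kappa_0$ and any $\delta\in(0,1)$. Every unselected instance has projected gradient exactly zero when it is visited. Dual CD without a threshold therefore has the same iterates and the same values of $M$. The count (8) tends to infinity as $\delta\to0$. ∎
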